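# Classification with unknown class-conditional label noise when the tail is nearly deterministic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification with unknown class-conditional label noise on non-compact metric spaces. Reeve and Kabán (2019) found the optimal rate when the regression function is close to each extremum at *some* point of each density level. We ask what happens when it is close to an extremum at a *typical* point of the tail, so that rare instances have nearly deterministic true labels.

We determine the minimax rates, up to logarithmic factors, for all amounts of labelled and unlabelled data. The price of unknown noise no longer depends on dimension or smoothness, and the estimator of Reeve and Kabán can be polynomially suboptimal. A new threshold also appears. Above it, unlabelled data are useless. Below it, they improve the rate by a power of the sample size, although they cannot do so when the noise is known. The gain comes from triples of labelled points that collide in regions where almost every instance has no labelled neighbour. An adaptive lower confidence bound built from these collisions attains the rates.

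## 1 Introduction

This paper concerns how much the tail of a distribution reveals about label noise. Suppose that training labels are flipped with unknown probabilities $\pi_0,\pi_1$ that depend on the true class. If the regression function $\eta$ has infimum zero and supremum one, these probabilities can be read off the extrema of the corrupted regression function (Scott et al., 2013; Menon et al., 2015).

On a non-compact space the extrema may be approached only in the tail. Reeve and Kabán (2019) assumed that, for each small $\epsilon$, some point of density at least $\epsilon$ comes within $O(\epsilon^\tau)$ of each extremum. They showed that the noise probabilities can then be estimated at the rate $n^{-\tau\beta/(\tau(2\beta+d)+\beta)}$, where $\beta$ is the smoothness and $d$ the dimension. This error can dominate the cost of classification.

Their lower bound hides the extremum at a single point. In their motivating example, however, the *whole* tail is nearly deterministic. Long-tailed models in which each rare subpopulation has one true label are similar (Feldman, 2020). The information about the noise is then spread over many small regions. The two classes may be interleaved among these regions, and each region may hold too few labels to reveal its class. How much of this information can be used?

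Let $\gamma$ be the tail exponent, and put $\sigma=2\tau+\gamma$. Our contributions are the following.

- We determine the minimax rates for noise estimation and for classification, up to logarithms, from $n$ labelled and $N$ unlabelled points (Theorems 1 and 5). The rate for the noise probabilities is
$$\max\big\{n^{-\tau/\sigma},\ n^{-3\tau/(\sigma+2)},\ (n+N)^{-\tau}\big\}.$$
Unlabelled data improve this exponent exactly when $\sigma<1$.
- We show that the middle term becomes $n^{-2\tau/(\sigma+1)}$ if $\pi_0$ is known to vanish, as in positive-unlabelled learning. One-sided noise can therefore be polynomially easier than two-sided noise.
- We introduce a lower confidence bound for the supremum of a regression function that pools collisions across the tail (Theorem 2). It is valid without distributional assumptions and attains the rates adaptively. The nearest neighbour bound of Reeve and Kabán misses them whenever $\gamma<1$ (Proposition 4).

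Section 2 gives the setting, Section 3 the lower bound and Section 4 the algorithm. The longer proofs are in the appendices.

## 2 The statistical setting

Let $(\mathcal X,\rho)$ be a separable metric space with open balls $B_r(x)$. Let $\mathbb P$ be the law of a feature $X$, a true label $Y\in\{0,1\}$ and a corrupted label $\tilde Y\in\{0,1\}$. We write $\mu$ for the law of $X$ and $\mathcal X_\mu$ for its support, and set
$$\eta(x)=\mathbb P[Y=1\mid X=x],\qquad \tilde\eta(x)=\mathbb P[\tilde Y=1\mid X=x].$$
The learner sees $n$ copies of $(X,\tilde Y)$ and $N\ge0$ copies of $X$, all independent. The Bayes rule is $\phi^*=\mathbf 1\{\eta\ge1/2\}$, and the excess risk of a rule $\phi$ is
$$\mathcal E(\phi)=\int|2\eta-1|\,\mathbf 1\{\phi\ne\phi^*\}\,d\mu .$$

Fix $\Gamma=(\nu_{\max},\alpha,\beta,d,\gamma,\tau,A)$ with $\nu_{\max}\in(0,1)$, $\alpha\ge0$, $\beta,\gamma\in(0,1]$, $d,\tau>0$ and $A\ge1$. The first five assumptions are those of Reeve and Kabán, with their constants merged into $A$ and zero noise permitted. The fourth and fifth go back to Gadat et al. (2016).

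**Assumption 1 (Class-conditional noise).** We have $\mathbb P[\tilde Y\ne y\mid X,Y=y]=\pi_y$ for $y\in\{0,1\}$, where $\pi_0+\pi_1<\nu_{\max}$.

**Assumption 2 (Margin).** For all $\xi>0$, $\mu(0<|\eta-1/2|<\xi)\le A\xi^\alpha$.

**Assumption 3 (Hölder).** If $\rho(x,x')<1$ then $|\eta(x)-\eta(x')|\le A\rho(x,x')^\beta$.

**Assumption 4 (Minimal mass).** There is a Borel function $\omega:\mathcal X\to(0,1)$ with $\mu(B_r(x))\ge\omega(x)r^d$ for all $x\in\mathcal X_\mu$ and $r\in(0,1)$.

**Assumption 5 (Tail).** For all $\epsilon>0$, $\mu(\omega<\epsilon)\le A\epsilon^\gamma$.

Define the set of *$\epsilon$-rare* points by
$$T_\epsilon=\{x:\mu(B_1(x))<\epsilon\}.$$
Assumptions 4 and 5 give $\mu(T_\epsilon)\le A\epsilon^\gamma$. Our last assumption says that both classes have tails of this size, and that the conditional Bayes error on the tail is $O(\epsilon^\tau)$.

**Assumption 6 (Nearly deterministic tail).** For all $\epsilon\in(0,1/A]$ and $y\in\{0,1\}$,
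$$\mathbb P[X\in T_\epsilon,\ Y=y]\ge\epsilon^\gamma/A,\qquad \mathbb P[X\in T_\epsilon,\ Y\ne\phi^*(X)]\le A\epsilon^{\gamma+\tau}.$$

The example of Reeve and Kabán, a Laplace marginal with $\eta(x)=1/(1+e^{-\tau x})$, satisfies this with $\gamma=1$. For $\gamma<1$, take the Zipf law $\mu(\{j\})\propto j^{-1/(1-\gamma)}$ on $\mathbb N$, with $\min\{\eta(j),1-\eta(j)\}\le\mu(\{j\})^\tau/4$. The Bayes labels may be arranged in any way that gives each class a fixed share of every large dyadic range.

Assumption 6 implies the range assumption of Reeve and Kabán with the same $\tau$. To see this, put $c_1=(2A)^{-2/\gamma}$ and
$$G_\epsilon=\{x\in T_\epsilon\cap\mathcal X_\mu:\ \omega(x)\ge c_1\epsilon,\ \eta(x)\ge1/2\}.$$
For small $\epsilon$,
$$\mu(G_\epsilon)\ge \epsilon^\gamma/A-A\epsilon^{\gamma+\tau}-A(c_1\epsilon)^\gamma\ge\epsilon^\gamma/(2A).\tag{1}$$
Hence some $x\in G_\epsilon$ has $1-\eta(x)\le2A^2\epsilon^\tau$. The other class is treated in the same way.

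**Definition 2.1 (Measure classes).** Let $\mathcal P_3(\Gamma)$ consist of all distributions, on any separable metric space, that satisfy Assumptions 1–6. Let $\mathcal P_2(\Gamma)$ be the subclass with $\pi_0=0$.

The subscript will be the number of labels that must collide. Throughout, $c$ and $C$ denote positive constants depending only on $\Gamma$, and $\asymp$ hides such constants.

## 3 Minimax rates with a nearly deterministic tail

For $s\in\{2,3\}$, and with $\sigma=2\tau+\gamma$, define
$$\Delta_s=\max\Big\{n^{-\frac{\tau}{\sigma}},\ n^{-\frac{s\tau}{\sigma+s-1}},\ (n+N)^{-\tau}\Big\},\qquad e_n=n^{-\frac{\gamma\beta(\alpha+1)}{\gamma(2\beta+d)+\alpha\beta}}.\tag{2}$$
Here $e_n$ is the noise-free rate of Gadat et al. (2016).

**Theorem 1.** *Suppose that $A$ is sufficiently large in terms of the other entries of $\Gamma$. Let $s\in\{2,3\}$ and $\underline\Delta=\Delta_s/(\log n)^{2+4\tau}$. For all $n\ge C$ and $N\ge0$,*
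$$\inf_{\hat\pi_1}\sup_{\mathcal P_s(\Gamma)}\mathbb E|\hat\pi_1-\pi_1|\ge c\,\underline\Delta,\qquad \inf_{\hat\phi}\sup_{\mathcal P_s(\Gamma)}\mathbb E\,\mathcal E(\hat\phi)\ge c\,\big(e_n+\underline\Delta^{\alpha+1}\big).$$
*The lower bound $c\,e_n$ holds even when $\mu$, $\pi_0$ and $\pi_1$ are known.*

Theorem 5 matches these bounds up to logarithms. For classification it requires $\gamma>\beta/(2\beta+d)$, as does the upper bound of Reeve and Kabán. Writing $n+N=n^u$, the optimal exponents for noise estimation are:

| Regime | Two-sided noise | One-sided noise |
|---|---|---|
| $\sigma\ge1$, any $N$ | $\tau/\sigma$ | $\tau/\sigma$ |
| $\sigma<1$, $N=0$ | $\tau$ | $\tau$ |
| $\sigma<1$, general $N$ | $\tau\min\{u,\,3/(\sigma+2)\}$ | $\tau\min\{u,\,2/(\sigma+1)\}$ |

Unlabelled data can remove the price of unknown noise altogether. Take $\alpha=\beta=d=1$, $\gamma=1/2$ and $\tau=5/26$. The bound of Reeve and Kabán gives excess risk $n^{-10/41}$. The optimal rate from labelled data alone is $n^{-5/13}$. With $n^{1.04}$ unlabelled points it becomes the noise-free rate $n^{-2/5}$.

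Theorem 1 combines three obstructions, treated in Appendix A.

1. **Too few collisions.** Outside $T_\epsilon$, a change of order $\epsilon^\tau$ in the noise can be absorbed into $\eta$. Inside $T_\epsilon$, a change in the class proportions can hide it from any $s-1$ labels at one location. This gives the first two terms of $\Delta_s$.
2. **Unrecognisable rarity.** Locations of mass much below $1/(n+N)$ cannot be separated from somewhat more common, less pure locations. The latter can be arranged to cancel the signal from the former. This gives the third term.
3. **Classification itself.** This gives $e_n$.

## 4 An adaptive algorithm with a matching upper bound

### 4.1 The plug-in template

Put $b=1-\pi_0-\pi_1$ and $M(f)=\sup_{\mathcal X_\mu}f$. Since $\tilde\eta=\pi_0+b\eta$,
$$\pi_1=1-M(\tilde\eta),\qquad\pi_0=1-M(1-\tilde\eta),\qquad\phi^*=\mathbf 1\Big\{\tilde\eta\ge\frac{1+\pi_0-\pi_1}2\Big\}.\tag{3}$$
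We follow Menon et al. (2015) and Reeve and Kabán in substituting estimates into (3). The new ingredient is the estimate of $M$.

In Sections 4.2 and 4.3 we have $n$ independent pairs $(X_i,Z_i)$, with $X_i\sim\mu$, $Z_i\in\{0,1\}$ and $\mathbb E[Z_i\mid X_i]=f(X_i)$. We also have an independent auxiliary sample $U_1,\dots,U_m$ from $\mu$.

### 4.2 Partitioning the tail

Write $\#S$ for the number of auxiliary points in $S$. For each $r\in\{2^{-1},\dots,2^{-n}\}$ and $\ell\in\{1,\dots,m\}$, build a family $\mathcal D_{r,\ell}$ of disjoint cells as follows.

1. Give each $U_j$ the score $\#B_r(U_j)$, and visit these points in order of decreasing score.
2. Keep a point as a *centre* if its distance from all earlier centres is at least $2r$.
3. Assign each $x$ with $\#B_1(x)\le\ell$ to the earliest centre at distance less than $3r$, if there is one.

A cell is the set of points assigned to one centre.

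### 4.3 A lower confidence bound from collisions

Fix a family $\mathcal D_{r,\ell}$. If a cell $D$ contains $n_D$ of the $X_i$, form $\lfloor n_D/s\rfloor$ disjoint groups of size $s$ from them, in order of index. Let $J$ be the total number of groups. Families with $J=0$ are ignored.

Write $Z_{j,1},\dots,Z_{j,s}$ for the labels in group $j$, and $p_j$ for the $\mu$-average of $f$ over its cell. For a polynomial $P(p)=\sum_{k\le s}a_kp^k$, define
$$\langle P\rangle=\frac1J\sum_{j}P(p_j),\qquad \widehat{\langle P\rangle}=\frac1J\sum_j\sum_{k\le s}a_k\,Z_{j,1}\cdots Z_{j,k}.$$

Reeve and Kabán exploit the fact that a local average never exceeds the supremum. The same holds for the weighted average $\langle pg\rangle/\langle g\rangle$ whenever $g\ge0$. A polynomial weight can suppress the cells of the wrong class without identifying any of them. We use the weights
$$\mathcal G_3=\{p\mapsto(p-a)^2:a\in[0,1]\},\qquad\mathcal G_2=\{p\mapsto p\}.$$
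For $\delta\in(0,1)$, let $L=\log(6nm/\delta)$ and $\zeta=\sqrt{L/(2J)}$. Define $\hat M(f)$ by clipping to $[0,1]$ the quantity
$$\sup_{r,\ \ell,\ g\in\mathcal G_s}\ \frac{\widehat{\langle pg\rangle}-4\zeta}{\max\{\widehat{\langle g\rangle},0\}+4\zeta}.\tag{4}$$
If every family is ignored, set $\hat M(f)=0$.

**Theorem 2.** *For any $\mu$ and measurable $f$, the following holds with probability at least $1-\delta$. We have $\hat M(f)\le M(f)$, and for every family and every $g\in\mathcal G_s$ with $\langle g\rangle>0$,*
$$M(f)-\hat M(f)\le\frac{\langle(M(f)-p)\,g\rangle+16\zeta}{\langle g\rangle}.$$

*Proof.* Fix $(r,\ell)$. Condition on the auxiliary sample and on the cell, if any, that contains each $X_i$. The labels are then independent, and those in group $j$ have mean $p_j$. Hoeffding's inequality shows that $|\widehat{\langle p^k\rangle}-\langle p^k\rangle|>\zeta$ has probability at most $2e^{-L}$. By a union bound, with probability at least $1-\delta$ this occurs for no family and no $k\le s$.

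The absolute values of the coefficients of $g$ sum to at most $4$. Therefore the numerator $u$ and the positive denominator $v$ in (4) satisfy
$$\langle pg\rangle-8\zeta\le u\le\langle pg\rangle,\qquad\langle g\rangle\le v\le\langle g\rangle+8\zeta.$$
Since $p_j\le M(f)\le1$ and $g\ge0$ on $[0,1]$, it follows that
$$0\le M(f)v-u\le\langle(M(f)-p)g\rangle+16\zeta.$$
Dividing by $v$ proves both claims. ∎

Set $\hat\pi_1=1-\hat M(\tilde\eta)$. Set $\hat\pi_0=1-\hat M(1-\tilde\eta)$ if $s=3$, and $\hat\pi_0=0$ if $s=2$.

**Theorem 3.** *Let $\mathbb P\in\mathcal P_s(\Gamma)$ and $y\in\{0,1\}$. With probability at least $1-3\delta$,*
$$0\le\hat\pi_y-\pi_y\le C\max\Big\{\Big(\frac Ln\Big)^{\frac1\sigma},\ \Big(\frac L{n^s}\Big)^{\frac1{\sigma+s-1}},\ \frac Lm\Big\}^{\tau}.\tag{5}$$

The proof is in Appendix B. The set $T_\epsilon$ supplies about $n\epsilon^\gamma\min\{1,n\epsilon\}^{s-1}$ groups, with bias $O(\epsilon^\tau)$, and it can be located when $\epsilon\ge CL/m$.

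When $\sigma<1$ and $m$ is large, the best $\epsilon$ is polynomially smaller than $1/n$. A test point in $T_\epsilon$ then almost never has a labelled point within unit distance. The noise is nevertheless best estimated from this region.

For comparison, let $\hat f_k$ be the $k$-nearest neighbour average of the corrupted labels, with ties broken independently of the labels. The estimator of Reeve and Kabán is
$$\hat M_{\rm NN}=\max_{i,k\le n}\Big\{\hat f_k(X_i)-\sqrt{\log(4n/\delta)/k}\Big\}.$$

**Proposition 4.** *For sufficiently large $A$ there is a $\mathbb P\in\mathcal P_2(\Gamma)$ such that, for all $n\ge C$ and $\delta\in(0,1)$, we have $M(\tilde\eta)-\hat M_{\rm NN}\ge c\,n^{-\tau/(2\tau+1)}$ with probability at least $1/2$.*

The proof is in Appendix C. For $\gamma<1$, this error is polynomially larger than $\Delta_s$ even when $N=0$. The maximum of the two estimators is still a lower confidence bound, so one can keep the guarantees of both.

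### 4.4 An upper bound for classification

Take $\delta=1/n$. Compute $\hat\pi_0$ and $\hat\pi_1$ from $\lceil n/2\rceil$ of the labelled points. For the auxiliary sample, use the features of the other labelled points together with $\min\{N,n^2\}$ unlabelled points.

Let $\hat f$ be the nearest neighbour estimator of $\tilde\eta$ tuned by Lepski's rule, from Reeve and Kabán (2019). Their Theorem 2 states that, under Assumptions 3 and 4, each $x\in\mathcal X_\mu$ satisfies
$$|\hat f(x)-\tilde\eta(x)|\le C\Big(\frac{\log(4n/\delta)}{n\,\omega(x)}\Big)^{\frac\beta{2\beta+d}}\tag{6}$$
with probability at least $1-\delta$. Our classifier is
$$\hat\phi=\mathbf 1\{\hat f\ge(1+\hat\pi_0-\hat\pi_1)/2\}.$$
It uses no knowledge of $\Gamma$ or $\omega$.

**Theorem 5.** *Let $\mathbb P\in\mathcal P_s(\Gamma)$, $n\ge2$, $N\ge0$ and $\overline\Delta=\Delta_s\sqrt{\log n}$. Then $\mathbb E|\hat\pi_y-\pi_y|\le C\overline\Delta$ for $y\in\{0,1\}$. If also $\gamma>\beta/(2\beta+d)$, then*
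$$\mathbb E\,\mathcal E(\hat\phi)\le C\big(e_n\log n+\overline\Delta^{\,\alpha+1}\big).$$

## 5 Related work

**Estimating label noise.** Scott (2015) obtained parametric rates when $\eta$ equals zero and one on sets of positive measure from a VC class. Garg et al. (2021) threshold a learned score, and de Juan et al. (2026) use a learned selection rule. The bound of de Juan et al. contains a term for the suboptimality of that rule. With an ideal rule, it gives $n^{-\tau/\sigma}$ on our class. Theorems 1 and 5 show that this exponent is attainable precisely when $\sigma\ge1$, and they identify what replaces it otherwise.

Our class is contained in that of Reeve and Kabán (2019), so our faster rates are consistent with their lower bound. That bound fixes $\mu$ and uses one-sided noise. It therefore leaves no room for a gain from unlabelled data or from knowing that $\pi_0=0$.

**Moments of repeated labels.** It is classical that three trials identify a two-component binomial mixture (Blischke, 1964). Tian et al. (2017) study general mixing laws. The closest methodological precedent is Zhu et al. (2021), who estimate label noise from third-order agreement between neighbours. They assume that a point shares its true label with its two nearest neighbours. In our setting this fails both in the bulk and among the rarest points, and the rate is governed by finding and counting the triples for which it nearly holds. Bounding an extremum by averages with squared polynomial weights is also the basis of Lasserre's (2011) hierarchy.

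**Moment matching.** Our lower bound for unrecognisable rarity uses the duality between polynomial approximation and moment matching, as in Lepski et al. (1999) and Wu and Yang (2019). The polynomial dependence of collision probabilities on the reciprocal support size appears in Aaronson and Shi (2004). We match moments jointly in rarity and label probability.

**Unlabelled data.** Under cluster assumptions, unlabelled data help by locating the decision boundary (Singh et al., 2008). Cannings et al. (2020) use them to tune a nearest neighbour rule locally, a task for which Reeve and Kabán needed no extra data. Here they have a different role: they identify which labels should be used to measure the noise.

## 6 Conclusion

We have found the minimax rates, up to logarithms, for unknown class-conditional label noise when the tail is nearly deterministic. When $2\tau+\gamma<1$, the noise is best estimated from collisions among instances that the labelled sample alone cannot recognise as sufficiently rare. This is why unlabelled data change the exponent. We have not determined the exact logarithmic factors.

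## Appendix A. Proof of the lower bound

Throughout this appendix, $n$ is sufficiently large in terms of $\Gamma$.

### A.1 A reduction to testing

A *tail* assigns a mass $\mu_j$ and a value $\eta(j)$ to each integer $j\ge1$. We call it *admissible*, with constant $A_0$, if:

- its total mass is at most $1/4$, and $\sum_{j:\mu_j<\epsilon}\mu_j\le A_0\epsilon^\gamma$ for all $\epsilon>0$;
- $\min\{\eta(j),1-\eta(j)\}\le\min\{1/4,A_0\mu_j^\tau\}$ whenever $\mu_j>0$;
- for $\epsilon\le1/A_0$, each Bayes label carries mass at least $\epsilon^\gamma/A_0$ within $\{j:\mu_j<\epsilon\}$.

In our constructions, $A_0$ does not depend on $n$, $N$ or $A$.

The *standard tail* has levels $l\ge l_0$. Level $l$ contains $\lceil2^{(1-\gamma)l}\rceil$ points of each Bayes label, and each of these points has mass $2^{-l}$. Each label therefore has mass between $2^{-\gamma l}$ and $2\cdot2^{-\gamma l}$ at level $l$. We choose $l_0=l_0(\gamma)$ so that the total mass is at most $1/8$.

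Consider two hypotheses $\iota\in\{0,1\}$. Their noise probabilities $\pi^\iota_y$ satisfy Assumption 1 and differ by $o(1)$. Put $t_\iota=(1+\pi_0^\iota-\pi_1^\iota)/2$, and suppose that $\Delta=t_1-t_0>0$. Each hypothesis has a prior on tails, and all these tails have the same total mass.

We complete each tail to a distribution on $\{-1/2,0,1,2,\dots\}\subset\mathbb R$ by adding two points:

- The point $-1/2$ has mass $\Delta^\alpha/4$ and corrupted regression value $(t_0+t_1)/2$.
- The point $0$ has the remaining mass. Under both hypotheses, $\tilde\eta(0)$ is the value that gives $\eta(0)=3/4$ under hypothesis $0$.

**Lemma 6.** *Suppose that each prior gives an admissible tail with probability at least $15/16$, and that the two mixture laws of the data are within total variation $1/2$. For sufficiently large $A$, the minimax error for $\pi_1$ over $\mathcal P_3(\Gamma)$ is at least $c|\pi_1^0-\pi_1^1|$, and the minimax excess risk is at least $c\Delta^{\alpha+1}$. If $\pi_0^0=\pi_0^1=0$, the same holds over $\mathcal P_2(\Gamma)$.*

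*Proof.* We first check that admissible tails give members of the class. Take $\omega(x)=\mu(\{x\})$ on the support, so that Assumption 4 holds.

For large $n$ we have $\eta(0)\in[2/3,5/6]$ and $\Delta/2\le|\eta(-1/2)-1/2|\le1/6$. Thus $-1/2$ is the only support point with $|\eta-1/2|<1/6$, and Assumption 2 follows. The only distinct points at distance less than one are $-1/2$ and $0$. Their values differ by at most $1/2$, which gives Assumption 3.

The point $-1/2$ contributes at most $\epsilon^\gamma$ to $\mu(\omega<\epsilon)$. For $\epsilon\le1/2$ we have $T_\epsilon=\{j\ge1:\mu_j<\epsilon\}$. Admissibility now gives Assumptions 5 and 6.

Any test errs with probability at least $1/4$ under one of the two mixtures. It therefore errs with probability at least $3/16$ under some admissible distribution. For estimation, apply this to the test that selects the $\pi_1^\iota$ nearer to $\hat\pi_1$. For classification, apply it to the prediction at $-1/2$. The Bayes label there differs between the hypotheses, and a mistake costs at least $\Delta^{\alpha+1}/4$. ∎

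### A.2 A lower bound from the number of collisions

**Proposition 7.** *The conclusions of Lemma 6 hold over $\mathcal P_s(\Gamma)$, for every $N$, with*
$$\Delta\asymp\pi_1^0-\pi_1^1\asymp\max\{n^{-\tau/\sigma},n^{-s\tau/(\sigma+s-1)}\}.$$

*Proof.* Let $w=2^{-l_*}$ be the largest power of two not exceeding $\max\{n^{-1/\sigma},n^{-s/(\sigma+s-1)}\}$. Put $\theta=c_0w^\tau$ for a small constant $c_0$, and let $\lambda_\iota=1+\iota\theta$. Define two-point laws $Q_\iota$ as follows.

- For $s=3$, put $h=1/2-\nu_{\max}/4$. The atoms are $1/2-h/\lambda_\iota$ and $1/2+h\lambda_\iota$, and the upper atom has weight $1/(1+\lambda_\iota^2)$. Both laws have mean $1/2$ and variance $h^2$.
- For $s=2$, the atoms are $0$ and $(1-\nu_{\max}/4)\lambda_\iota$, and the upper atom has weight $1/(2\lambda_\iota)$. Both laws have the same mean.

In each case, $Q_0$ and $Q_1$ share their first $s-1$ moments. Let $\pi_0^\iota$ and $1-\pi_1^\iota$ be the lower and upper atoms of $Q_\iota$. Then $\Delta\asymp\pi_1^0-\pi_1^1\asymp\theta$.

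Use the masses of the standard tail. At levels $l<l_*$, set $\tilde\eta=\pi_0^1$ at the points with label $0$, and $\tilde\eta=1-\pi_1^0$ at those with label $1$. Both values lie in $[\pi_0^\iota,1-\pi_1^\iota]$ for each $\iota$, and they give $\min\{\eta,1-\eta\}\le C\theta$.

Suppose that $\gamma<1$. At each point of level $l\ge l_*$, draw $\tilde\eta$ independently from $Q_\iota$. These points have $\eta\in\{0,1\}$, and each label has probability at least $1/3$. By Chebyshev's inequality, the probability that some label takes less than a quarter of some level is at most $C\sum_{l\ge l_*}2^{-(1-\gamma)l}=o(1)$. The tail is therefore admissible with high probability.

All features have the same law under both hypotheses, so condition on them. Consider a point of level at least $l_*$ with $j$ labelled visits. The law of its labels depends only on the first $j$ moments of $Q_\iota$, so it contributes no Kullback–Leibler divergence if $j<s$. Otherwise, revealing whether the upper or lower atom was drawn bounds its contribution by $Cj\theta^2$.

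We have $j\mathbf 1\{j\ge s\}\le\min\{j,s\binom js\}$. The total divergence is therefore at most
$$C\theta^2\sum_{l\ge l_*}n2^{-\gamma l}\min\{1,n2^{-l}\}^{s-1}\le Cc_0^2\min\{nw^\sigma,n^sw^{\sigma+s-1}\}\le Cc_0^2.$$

If $\gamma=1$, keep the standard labels at levels $l\ge l_*$, with $\eta\in\{0,1\}$. Then $\sigma>1$ and $w\le n^{-1/\sigma}$, so the divergence is at most $Cnw\theta^2\le Cc_0^2$.

In both cases, choose $c_0$ small and apply Pinsker's inequality and Lemma 6. ∎

### A.3 A lower bound from unrecognisable rarity

We write $\|\cdot\|$ for the total variation norm of a signed measure.

**Lemma 8.** *Let $V$ be a compact interval of length $|V|$. Let $V'\subset V$ be finite, with every point of $V$ within $|V|/(4K^2)$ of $V'$. For each signed measure $\chi$ on $V$, there is a signed measure $\chi'$ on $V'$ with the same moments of orders $0,\dots,K$ and with $\|\chi'\|\le2\|\chi\|$.*

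*Proof.* Markov's polynomial inequality states that $\sup_V|P'|\le2K^2|V|^{-1}\sup_V|P|$ when $\deg P\le K$. It follows that $\sup_V|P|\le2\max_{V'}|P|$. Thus $P|_{V'}\mapsto\int P\,d\chi$ is a well-defined functional of norm at most $2\|\chi\|$ on a subspace of $\ell^\infty(V')$. Extend it by the Hahn–Banach theorem. ∎

**Proposition 9.** *Let $\gamma<1$ and $\bar n=n+N$. The conclusions of Lemma 6 hold over $\mathcal P_2(\Gamma)$ with*
$$\Delta\asymp\pi_1^0-\pi_1^1\asymp\bar n^{-\tau}(\log\bar n)^{-2-4\tau},$$
*even if all $\bar n$ observations carry corrupted labels.*

*Proof.* **Parameters.** Put
$$K=\lceil\log\bar n\rceil,\qquad H=4K^2,\qquad S=(1-2^{-\gamma})^{-1},\qquad\Lambda=320S^2.$$
Let $w=2^{-l_*}$ be the largest power of two for which $W:=H^2w\le1/(16S\Lambda\bar n)$. Let $B=\lceil w^\gamma/W\rceil$, which tends to infinity because $\gamma<1$. Let $I$ be the largest integer with $B2^{-\gamma I}\ge\Lambda$. Finally, set
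$$\theta=w^\tau/H,\qquad\pi_0^\iota=0,\qquad M_\iota=1-\pi_1^\iota=1-\nu_{\max}/4+\iota\theta.$$
Then $\Delta=\theta/2$ has the claimed order.

**The tail.** Start from the standard tail, with $\tilde\eta=0$ at all points of label $0$. At points of label $1$, put $\tilde\eta=M_0$ at levels $l<l_*$, and $\tilde\eta=M_\iota$ at levels $l>l_*+I$.

Replace the remaining points of label $1$ by $B$ blocks. Each block consists of $R=H^22^I$ integers and has mass $W$. A block of *type* $(1/k,p)$ spreads its mass evenly over a uniformly random subset of $k$ of its integers, and has $\tilde\eta=p$.

Suppose that $j\le K$ observations fall in such a block. The probability of a specified sequence with $a$ distinct locations and $z$ positive labels is
$$\frac{k(k-1)\cdots(k-a+1)}{R(R-1)\cdots(R-a+1)}\;k^{-j}\,p^z(1-p)^{j-z}.\tag{7}$$
This is a polynomial of degree at most $K$ in each of $1/k$ and $p$.

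**The priors.** Let
$$\chi=\sum_{i=0}^I2^{-\gamma i}\,\delta_{2^{-i}H^{-2}},\qquad\kappa=\delta_{M_1}-\delta_{M_0}.$$
Apply Lemma 8 twice:

- to $\chi$, with $V=[0,1/H]$ and $V'=\{1/k:H\le k\le H^2\}$;
- to $\kappa$, with $V=[M_0-H\theta,M_1]$ and $V'=\{M_0-j\theta:0\le j\le H\}$.

The resulting product $\Sigma=\chi'\otimes\kappa'$ has total mass zero and norm at most $8S$. Its positive and negative parts $\Sigma_\pm$ therefore have equal mass, at most $4S$. Hence one normalising constant $Z\in[1,5S]$ makes both
$$\Pi_0=(\chi\otimes\delta_{M_0}+\Sigma_+)/Z,\qquad\Pi_1=(\chi\otimes\delta_{M_1}+\Sigma_-)/Z$$
probability measures. Their difference is $(\chi\otimes\kappa-\chi'\otimes\kappa')/Z$, which integrates (7) to zero. Under hypothesis $\iota$, draw the block types independently from $\Pi_\iota$.

**Admissibility.** The number of blocks drawn from the $i$th atom of $\chi\otimes\delta_{M_\iota}$ is binomial with mean $B2^{-\gamma i}/Z$. By Chebyshev's inequality, all these counts lie between $1/2$ and $3/2$ times their means, except with probability
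$$\sum_{i\le I}\frac{4Z2^{\gamma i}}B\le\frac{20S^2}\Lambda=\frac1{16}.$$
On this event, the blocks from the $i$th atom supply points of mass $2^{-l_*-i}$ with $\eta=1$. Their total mass is of order $2^{-\gamma(l_*+i)}$, with constants depending only on $\gamma$. They therefore replace the deleted level.

The blocks drawn from $\Sigma_\pm$ have total mass at most $BW\le2w^\gamma$. Their support points have mass at least $w$ and satisfy $1-\eta\le3w^\tau$. The last two properties also hold for the points of label $1$ at levels $l<l_*$. So the tail is admissible.

**Indistinguishability.** For each observation, record the block that contains it, or its location if it lies in no block. This record has the same law under both hypotheses.

The points of label $1$ at levels $l>l_*+I$ have total mass at most
$$2Sw^\gamma2^{-\gamma(I+1)}\le2S\Lambda W\le1/(8\bar n).$$
They are therefore visited with probability at most $1/8$. Some block receives more than $K$ observations with probability at most $B(\bar nW)^{K+1}\le\bar n16^{-K}=o(1)$.

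Given any record for which neither event occurs, (7) shows that the data have identical laws under the two mixtures. The total variation is thus at most $1/2$, and Lemma 6 applies. ∎

### A.4 A lower bound for uncorrupted data

**Proposition 10.** *For sufficiently large $A$, the minimax excess risk over $\mathcal P_2(\Gamma)$ is at least $c\,e_n$, even with $\mu$ known and $\pi_0=\pi_1=0$.*

*Proof.* For a small constant $c_0$, put
$$\Delta=c_0n^{-\frac{\gamma\beta}{\gamma(2\beta+d)+\alpha\beta}},\qquad u=\tfrac14\Delta^{\alpha/\gamma+d/\beta},\qquad k=\lfloor\Delta^\alpha/(4u)\rfloor\ge1.$$
Take the standard tail with $\eta\in\{0,1\}$. Add $k$ satellites, each of mass $u$ and with $\eta=(1\pm\Delta)/2$. Add a hub with $\eta=1/2$ that carries the remaining mass, which is at least $1/2$. The hub and the satellites are at mutual distance $\Delta^{1/\beta}$. All other nonzero distances equal one.

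Set $\omega=\Delta^{\alpha/\gamma}/4$ at the satellites and $\omega(x)=\mu(\{x\})$ elsewhere. Assumptions 3 and 4 hold by construction. Assumptions 2 and 5 follow from $ku\le\Delta^\alpha/4$. The satellites and the hub lie outside $T_{1/2}$, so Assumption 6 holds as in Lemma 6.

Changing one sign changes the law of the data by Kullback–Leibler divergence at most $Cnu\Delta^2\le1/2$. Under independent uniform signs, each satellite is therefore misclassified with probability at least $1/4$. The average excess risk is at least $ku\Delta/4\ge c\Delta^{\alpha+1}$. ∎

**Proof of Theorem 1.** If one of the first two terms attains the maximum defining $\Delta_s$, combine Propositions 7 and 10. Otherwise $\sigma<1$ and $n+N\le n^2$. In that case $\gamma<1$ and $\log(n+N)\le2\log n$, so Propositions 9 and 10 give the result. ∎

## Appendix B. Proof of the upper bound

Let $r$ be the largest power of two with $A(6r)^\beta\le1/4$. Each cell of $\mathcal D_{r,\ell}$ then has diameter at most $6r\le1/4$, and $\eta$ varies by at most $1/4$ on it. Write $\eta_D$ for the average of $\eta$ over a cell $D$. Cells of measure zero are ignored.

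**Lemma 11.** *There is a constant $C_0$ with the following property. Suppose that $\epsilon\le1/C_0$, $m\epsilon\ge C_0L$ and $n\epsilon^\gamma\ge C_0$, and put $\ell=\lfloor2m\epsilon\rfloor$. With probability at least $1-\delta$ there is a set $E$ with $\mu(E)\le1/n$ such that:*

*(a) every cell of $\mathcal D_{r,\ell}$ lies in $T_{4\epsilon}\cup E$, and either lies in $E$ or has mass at most $4\epsilon$;*

*(b) the cells with $\eta_D\ge1/4$ and $\mu(D)\ge c\epsilon$ have total mass at least $c\epsilon^\gamma$.*

*Proof.* Recall $G_\epsilon$ and $c_1$ from (1), and put $c_2=c_1(r/2)^d/2$. Let $E$ be the set of points $x$ for which at least one of the following holds:

- $x\in T_\epsilon$ and $\#B_1(x)>2m\epsilon$;
- $x\notin T_{4\epsilon}$ and $\#B_1(x)\le2m\epsilon$;
- $x\in G_\epsilon$ and $\#B_{r/2}(x)<c_2m\epsilon$.

By Chernoff bounds and Assumption 4, each fixed $x$ belongs to $E$ with probability at most $3e^{-c_2m\epsilon/4}$. Fubini's theorem and Markov's inequality give $\mu(E)\le1/n$ with probability at least $1-\delta/2$.

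Since $m\epsilon^\gamma\ge C_0L$, another Chernoff bound and Assumption 5 give
$$\#\{\omega<2^d\epsilon\}\le2Am(2^d\epsilon)^\gamma\tag{8}$$
with probability at least $1-\delta/2$. Assume both events. Almost surely, all auxiliary points also lie in $\mathcal X_\mu$.

The inclusion in (a) follows from the definition of $E$. A cell containing a point $x\in T_{4\epsilon}$ lies in $B_1(x)$, so its mass is at most $4\epsilon$.

For (b), take $x\in G_\epsilon\setminus E$. Then $\#B_1(x)\le\ell$. Moreover $B_{r/2}(x)$ contains some $U_j$, and the score of this point is at least $c_2m\epsilon$. Either $U_j$ is a centre or it lies within $2r$ of an earlier centre. Hence $x$ belongs to a cell whose centre $z$ has score at least $c_2m\epsilon$.

Every auxiliary point $U\in B_r(z)$ satisfies $\rho(U,x)<4r<1/2$. Therefore
$$2^{-d}\omega(U)\le\mu(B_{1/2}(U))\le\mu(B_1(x))<\epsilon.$$
The balls $B_r(z)$ around distinct centres are disjoint. By (8), at most $C_1\epsilon^{\gamma-1}$ cells meet $G_\epsilon\setminus E$, for a constant $C_1$.

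Each of these cells has $\eta_D\ge1/4$. By (1), together they have mass at least $\epsilon^\gamma/(2A)-1/n\ge\epsilon^\gamma/(4A)$. Discarding those of mass less than $\epsilon/(8AC_1)$ removes at most $\epsilon^\gamma/(8A)$. ∎

**Lemma 12.** *Let $n\ge s$, and fix disjoint cells with weights $h_D\in[0,1]$. Put*
$$F=\sum_Dh_D\lfloor n_D/s\rfloor,\qquad\psi(q)=nq\min\{1,nq\}^{s-1}.$$
*Then*
$$c\sum_Dh_D\psi(\mu(D))\le\mathbb EF\le\sum_Dh_D\psi(\mu(D)).$$
*Moreover, $|F-\mathbb EF|\le\mathbb EF/2+18L$ with probability at least $1-\delta/3$.*

*Proof.* The upper bound on the mean follows from $\lfloor j/s\rfloor\le\min\{j,\binom js\}$. For the lower bound, let $q=\mu(D)$. If $nq\ge2s$ then $\mathbb E\lfloor n_D/s\rfloor\ge nq/(2s)$. Otherwise,
$$\mathbb P[n_D\ge s]\ge\mathbb P\big[\mathrm{Bin}(n,q/(4s))=s\big]\ge\tfrac12\big(nq/(4s^2)\big)^s\ge c\,\psi(q).$$

Let $F_i$ be the value of $F$ when $X_i$ is deleted. For $X_i\in D$ we have $F-F_i=h_D\mathbf 1\{s\text{ divides }n_D\}$. Hence $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le sF$. For a function of independent variables with these two properties, McDiarmid and Reed (2006) prove that
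$$\mathbb P[|F-\mathbb EF|\ge t]\le2\exp\Big(-\frac{t^2}{2s(\mathbb EF+t)}\Big).$$
With $t=\mathbb EF/2+18L$, the right-hand side is at most $2e^{-L}\le\delta/3$. ∎

**Proof of Theorem 3.** We treat $y=1$. The case $y=0$ is symmetric for $s=3$ and trivial for $s=2$. The inequality $\hat\pi_1\ge\pi_1$ follows from Theorem 2.

Let $\epsilon$ be $C_0$ times the maximum in (5), where we may assume $C_0\ge1$. Put $\Psi=n\epsilon^\gamma\min\{1,n\epsilon\}^{s-1}$. Then
$$\epsilon^{2\tau}\Psi=\min\{n\epsilon^\sigma,n^s\epsilon^{\sigma+s-1}\}\ge L.\tag{9}$$
The upper bound is trivial unless $\epsilon$ is below a small constant of our choice. We may therefore assume that $\Psi/L$ and $n$ are large, that $r$ belongs to the grid, and that Lemma 11 applies. Condition on an auxiliary sample satisfying that lemma.

Let $J$, $F_{\rm imp}$ and $F_{\rm sig}$ be the sums in Lemma 12 with weights $1$, $\eta_D(1-\eta_D)$ and $\eta_D^2$, respectively.

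If $\eta_D\le1/2$ then $\eta\le3/4$ on $D$, and so $\eta\le3\min\{\eta,1-\eta\}$ there. Together with the symmetric case, this gives
$$\mu(D)\,\eta_D(1-\eta_D)\le3\int_D\min\{\eta,1-\eta\}\,d\mu.$$
Cells inside $E$ contribute at most $n\mu(E)\le1$ to each expectation. By Lemma 11(a), every other cell satisfies $\psi(\mu(D))\le16n\min\{1,n\epsilon\}^{s-1}\mu(D)$. Summing over cells in $T_{4\epsilon}\cup E$ and using Assumptions 5 and 6, we obtain
$$\mathbb EJ\le C(\Psi+1),\qquad\mathbb EF_{\rm imp}\le C(\epsilon^\tau\Psi+1).$$
Lemma 11(b) gives $\mathbb EF_{\rm sig}\ge c\Psi$. By Lemma 12, with probability at least $1-\delta$,
$$J\le C\Psi,\qquad F_{\rm imp}\le C(\epsilon^\tau\Psi+L),\qquad F_{\rm sig}\ge c\Psi.$$

Now apply Theorem 2 with $g(p)=(p-\pi_0)^{s-1}$, which belongs to $\mathcal G_s$. A group in cell $D$ has $p_j=\pi_0+b\eta_D$. Hence
$$J\langle(M(\tilde\eta)-p)g\rangle\le F_{\rm imp},\qquad J\langle g\rangle\ge b^2F_{\rm sig}.$$
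Since $b>1-\nu_{\max}$, we conclude from (9) that
$$\hat\pi_1-\pi_1\le\frac{F_{\rm imp}+16\sqrt{JL/2}}{b^2F_{\rm sig}}\le C\Big(\epsilon^\tau+\sqrt{L/\Psi}\Big)\le C\epsilon^\tau.$$
The three exceptional events have total probability at most $3\delta$. ∎

**Proof of Theorem 5.** We may assume that $n$ is large. Here $L\asymp\log n$ and $m\asymp n+\min\{N,n^2\}$. Replacing $N$ by $\min\{N,n^2\}$ does not change $\Delta_s$, and $\Delta_s\ge n^{-1/2}$.

The first two terms of (5) carry powers of $L$ no larger than $1/2$. So does the third if $\tau\le1/2$, and otherwise that term is $O(n^{-1/2})$. Hence both noise estimates are accurate to $C\overline\Delta$ with probability at least $1-6/n$. This proves the first claim.

Put $a=\beta/(2\beta+d)$, $\lambda=(\log n)/n$ and $\xi(x)=(\lambda/\omega(x))^a$. If $\hat\phi(x)\ne\phi^*(x)$, then (3) gives
$$b\,|\eta(x)-1/2|\le|\hat f(x)-\tilde\eta(x)|+\max_y|\hat\pi_y-\pi_y|.$$
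By (6) and Fubini's theorem,
$$\mathbb E\,\mathcal E(\hat\phi)\le\frac7n+\int|2\eta-1|\,\mathbf 1\big\{|\eta-1/2|\le C\max\{\xi,\overline\Delta\}\big\}\,d\mu.$$
Since $\gamma>a$, Assumption 5 and a dyadic decomposition give $\int_{\{\omega<\theta\}}\omega^{-a}\,d\mu\le C\theta^{\gamma-a}$ for every $\theta>0$. Splitting the integral at $\omega=\theta$ and using Assumption 2, we find
$$\mathbb E\,\mathcal E(\hat\phi)\le\frac7n+C\Big(\overline\Delta^{\,\alpha+1}+(\lambda/\theta)^{a(\alpha+1)}+\lambda^a\theta^{\gamma-a}\Big).$$
Take $\theta=\lambda^{\alpha a/(\gamma+\alpha a)}$. Each of the last two terms then equals $\lambda^{\gamma a(\alpha+1)/(\gamma+\alpha a)}$. This exponent is that of $e_n$ and is at most one, which completes the proof. ∎

## Appendix C. Proof of the bound for the nearest neighbour estimator

**Proof of Proposition 4.** Take the standard tail without label noise. At level $l$, put $\eta=0$ at the points of label $0$ and $\eta=1-2^{-\tau l}/4$ at the points of label $1$. Give the remaining mass to a hub with $\eta=1/2$. Place the tail points at distance $1$ from the hub and at distance $2$ from one another.

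The checks in Lemma 6 show that this distribution belongs to $\mathcal P_2(\Gamma)$. It has $M(\tilde\eta)=1$, and $1-\eta(x)\ge\mu(\{x\})^\tau/4$ at every point.

Let $k_0=n^{2\tau/(2\tau+1)}$ and $q_0=k_0/(12n)$. For large $n$, the following hold together with probability at least $1/2$.

1. The hub is visited at least $n/2$ times.
2. No point of mass $q\le q_0$ is visited $j=\lceil k_0/2\rceil$ times or more. Indeed, the probability for one such point is at most $(enq/j)^j\le enq\,2^{1-j}$, and these bounds sum to $o(1)$.
3. Every term in the maximum defining $\hat M_{\rm NN}$ is at most the average of $\eta$ over the corresponding neighbours. By Hoeffding's inequality, this fails with probability at most $n^2(\delta/4n)^2\le1/16$.

A term with $k\le k_0$ is at most $1-k_0^{-1/2}$.

Now let $k>k_0$. If the location of $X_i$ has at least $k/2$ visits, then its mass exceeds $q_0$. If it has fewer, then at least half of the $k$ neighbours are at the hub. In either case, at least half of the neighbours satisfy $1-\eta\ge q_0^\tau/4$, so the term is at most $1-q_0^\tau/8$.

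Both $k_0^{-1/2}$ and $q_0^\tau$ are of order $n^{-\tau/(2\tau+1)}$. ∎
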